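# Nearly Matching Secrecy Bounds for Finite-Precision Compressive Cryptosystems with I.I.D. Sensing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-time compressed sensing with a real Gaussian matrix reveals only the energy of the plaintext. We study the best secrecy available when the matrix has i.i.d. entries in $\{-L,\dots,L\}$ that vanish with probability at most $1/2$. The plaintexts are $K$-sparse integer vectors, $K\ge6$, with entries bounded by $B\ge2$, equal energy and equal greatest common divisor. Let $S=\pi L/\sqrt{B^2+(B-1)^2}\ge1$. For $m\le e^{3S}$ unquantized measurements, the smallest worst-case distinguishing advantage is $m^{3/4}\exp(-\sqrt{S^2+(\ln m)^2/16})$, up to factors polynomial in $S$ and a factor $e^{21S/B}$. The upper bound uses a truncated discrete Gaussian and does not depend on the sparsity. The lower bound holds for every distribution in the class. For large $B$ and small advantage, this gives the required alphabet size with its leading constant. We also prove a weaker lower bound for arbitrary real alphabets.**

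***Index Terms*—Compressed sensing, compressive cryptosystem, finite precision, discrete Gaussian, converse bounds.**

## I. Introduction

### A. Motivation

Compressed sensing (CS) acquires a sparse signal $\mathbf x$ through $m$ linear measurements $\mathbf y=\mathbf\Phi\mathbf x$. When $\mathbf\Phi$ is secret and used once, acquisition doubles as encryption [2]. With real Gaussian entries, the ciphertext discloses only the energy $\|\mathbf x\|^2$ [3].

A digital device stores each entry of $\mathbf\Phi$ on $N_b$ bits. Testa, Bianchi and Magli [1] studied how much secrecy then survives. Their main result (Theorem III.6 and Corollary III.6.1 there) concerns quantized Gaussian entries and equal-energy plaintexts of sparsities $K_1,K_2$. To first order, it bounds the distinguishing advantage by

$$m(K_1+K_2)\delta_Q+m(K_1+K_2-2)\delta_D+2m\delta_R,\tag{1}$$

where $\delta_Q,\delta_D,\delta_R$ decay exponentially in $N_b$.

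This leaves three questions. Must the leakage grow with the sparsity? Must it grow linearly with $m$? And how small can it be made by the best choice of distribution?

### B. Our contribution

Let the matrix entries be i.i.d. in $\{-L,\dots,L\}$, so that $N_b$ bits give $L=2^{N_b-1}-1$. Let the plaintext entries be integers bounded by $B\ge2$. Define

$$R=\sqrt{B^2+(B-1)^2},\qquad S=\frac{\pi L}{R},\qquad \theta_0=m^{3/4}\exp\Big(-\sqrt{S^2+\tfrac1{16}\ln^2m}\Big).\tag{2}$$

Let $\theta^*$ be the smallest worst-case advantage over distributions with mass at most $1/2$ at zero. The worst case is taken over $K$-sparse plaintexts of equal energy and equal greatest common divisor (gcd). For $K\ge6$, $S\ge1$ and $\ln m\le3S$, we prove

$$c\min\{1,\;S^{-4}e^{-21S/B}\,\theta_0\}\;\le\;\theta^*\;\le\;C\,S^2\theta_0,\tag{3}$$

with absolute constants $c,C>0$.

Neither side depends on $K$ or on the signal length. For fixed $B$ and $m$, both sides are doubly exponentially small in $N_b$. When $S\le B$ and $\theta_0\le1$, they differ only by a polynomial in $S$.

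It follows that, as $B\to\infty$ and $\theta\to0$, the number of levels needed to reach advantage $\theta$ is

$$2L+1=(1+o(1))\,\frac{2\sqrt2}{\pi}\,B\,\sqrt{\ln\frac m\theta\,\ln\frac{\sqrt m}\theta}.\tag{4}$$

We give two extensions. First, the upper bound extends to all bounded integer plaintexts, using one extra column and an energy-mismatch term that grows as $\sqrt m$. The corresponding term in [1, Theorem III.8] grows as $m$. Second, every distribution on $q$ real values with mass at most $1/2$ at zero has worst-case advantage at least $cB^{-16}e^{-144q/B}$.

### C. Relation to prior work

Rachlin and Baron [2] opened the study of CS secrecy, and Bianchi, Bioglio and Magli [3] introduced the metric used here. Asymptotic secrecy was studied in [4], Gaussian and Bernoulli matrices in [5], and sparse matrices in [6]. The closest work is [1], which gives upper bounds for quantized and discrete Gaussian entries.

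The strongest related upper bounds come from lattice cryptography. The convolution theorem of Micciancio and Peikert [7], refined in [8], controls integer combinations of discrete Gaussians in terms of the largest coefficient. It is also known there that small relative errors accumulate as the square root of the number of samples [9]. For fixed $K$, these tools and a union bound over the truncated entries give essentially the exponent of our upper bound. We therefore do not claim doubly exponential decay itself as new. What is new is the removal of all dependence on $K$ and, above all, the converse. We know of no earlier lower bound of this order that covers all such distributions.

Several of our tools are borrowed. The converse starts from Pólya's characterization of the Gaussian law [10], whose stability was studied by Meshalkin [11]. Polyanskiy and Wu [12] determined, up to a constant in the exponent, how well a bounded variable can approximate the Gaussian characteristic function. Here we need the leading constant. Our use of Hölder's inequality follows Ball [13]. The first part of Lemma III.4 is known, see [14], and we include a short proof. The last step of Theorem III.10 is the trigonometric moment method of Ma, Wu and Yang [15].

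### D. Organization

Section II fixes the model and Section III states the results. Section IV evaluates formula (4), Section V discusses the scope of the bounds, and Section VI concludes. The proofs are collected in the Appendix.

## II. Background

### A. Compressed Sensing

The plaintext is a vector $\mathbf x\in\mathbb Z^n$ with at most $K\le n$ nonzero entries and $\|\mathbf x\|_\infty\le B$, where $B\ge2$ is an integer. It is *primitive* if its entries have gcd $1$. We write $\|\cdot\|$ for the Euclidean norm.

The $m\times n$ matrix $\mathbf\Phi$ has i.i.d. entries with law $\mu$, and $\xi$ denotes one such entry. The receiver recovers $\mathbf x$ from $\mathbf y=\mathbf\Phi\mathbf x$ with any CS decoder.

### B. Finite-precision Gaussian distributions

The discrete Gaussian on $\mathbb Z$ is

$$\mathcal D_\sigma(z)=\rho_\sigma^{-1}e^{-z^2/2\sigma^2},\qquad \rho_\sigma=\sum_{z\in\mathbb Z}e^{-z^2/2\sigma^2}.$$

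We write $\overline{\mathcal D}_{L,\sigma}$ for this law conditioned on $|z|\le L$. The ratio $L/\sigma$ plays the role of the truncation factor of [1].

### C. Security model

We use one-time sensing: the key $\mathbf\Phi$ is drawn afresh for each encryption, and the attacker knows $\mu$ and observes $\mathbf y$.

The zero matrix leaks nothing and conveys nothing, so a converse must exclude laws close to it. We call $\mu$ *admissible* if $\mu(\{0\})\le1/2$.

With integer matrices, every measurement is a multiple of $\gcd(\mathbf x)$. We therefore first compare plaintexts of equal gcd. Section III-C explains how to hide the gcd.

### D. Security metrics

Let $\delta(P,Q)=\frac12\|P-Q\|_1$ be the total variation distance, and let $P^m$ be the $m$-fold product of $P$. The best advantage $P_d-P_f$ of a detector deciding between $\mathbf x_1$ and $\mathbf x_2$ is $\delta(\mathbf\Phi\mathbf x_1,\mathbf\Phi\mathbf x_2)$. This is the $\theta$-distinguishability of [3].

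**Definition II.1.** *Let $\theta_{m,K}(\mu)$ be the maximum of $\delta(\mathbf\Phi\mathbf x_1,\mathbf\Phi\mathbf x_2)$ over nonzero plaintexts of equal energy and equal gcd. Put $\epsilon(\mu)=\theta_{1,6}(\mu)$. Let $\theta^*$ be the infimum of $\theta_{m,K}(\mu)$ over admissible laws on $\{-L,\dots,L\}$.*

These quantities do not depend on $n\ge K$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## III. Main results

### A. Preliminaries

Let $R,S,\theta_0$ be as in (2). Whenever $S$ appears, we assume $S\ge1$ and $\ln m\le3S$. Define $T,A>0$ and $\sigma$ by

$$TA=S^2,\qquad T-A=\tfrac12\ln m,\qquad \sigma=L/\sqrt{2T}.\tag{5}$$

Then

$$\tfrac S2\le A\le S\le T\le2S,\qquad A=\frac{2\pi^2\sigma^2}{R^2},\qquad \theta_0=me^{-T}=\sqrt m\,e^{-A}.\tag{6}$$

The exponent $T$ measures the effect of truncation, and $A$ measures the effect of the integer grid. We write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. We also put $a=\lfloor B/2\rfloor\ge B/3$, and let $S_0$ be a large absolute constant.

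The first lemma is what makes the upper bound independent of the sparsity.

**Lemma III.1.** *Let $\mathbf x$ be a primitive plaintext. For $|t|\le1/2$,*

$$\sum_i\langle x_it\rangle^2\ge\min\{\|\mathbf x\|^2t^2,\,R^{-2}\}.\tag{7}$$

*Moreover, $W(t)=\prod_i(1+R^2\langle x_it\rangle^2)^{-1}$ satisfies*

$$\int_{-1/2}^{1/2}W(t)\,dt\le\frac C{R\|\mathbf x\|}.\tag{8}$$

For a primitive plaintext $\mathbf x$, let $P_0$ and $P$ be the laws of one measurement when $\mu=\mathcal D_\sigma$ and $\mu=\overline{\mathcal D}_{L,\sigma}$, respectively. Let $Q=\mathcal D_{\sigma\|\mathbf x\|}$. The next two lemmas bound the two sources of leakage.

**Lemma III.2.** *If $S\ge S_0$, then $\sum_y(P_0(y)-Q(y))^2/Q(y)\le CSe^{-2A}$.*

**Lemma III.3.** *If $S\ge S_0$, then $\delta(P,P_0)\le CS^2e^{-T}$.*

For the converse, we first record how leakage accumulates over measurements.

**Lemma III.4.** *Any two laws satisfy $\delta(P_1^m,P_2^m)\ge c\min\{1,\sqrt m\,\delta(P_1,P_2)\}$. If $E$ is an event with $P_1(E)=0$, then also $\delta(P_1^m,P_2^m)\ge c\min\{1,mP_2(E)\}$.*

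Next, good secrecy forces a law to be nearly Gaussian at low frequencies.

**Lemma III.5.** *Let $\mu$ be a symmetric law on $[-M,M]\subset\mathbb R$, with variance $v^2$ and characteristic function $\varphi$. If $\epsilon(\mu)\le\epsilon$, then for all real $s$,*

$$|\varphi(s/a)|\,|\varphi(2s)-\varphi(s)^4|\le2\epsilon,\tag{9}$$

$$|\varphi(s)-e^{-v^2s^2/2}|\le C\epsilon\,(M|s|)^3\,e^{v^2s^2/4a^2}.\tag{10}$$

A nearly Gaussian law that is narrow exposes the grid. One that is wide exposes the end of the alphabet.

**Lemma III.6.** *Let $\mu$ be symmetric and admissible on $\{-L,\dots,L\}$, with standard deviation $v\le\sigma$. Then $\epsilon(\mu)\ge cS^{-3}e^{-(1+10/B^2)A}$.*

**Lemma III.7.** *Let $\mu$ be symmetric on $\{-L,\dots,L\}$, with standard deviation $v>\sigma$. For each $h\in[S/4,2S]$, at least one of the following holds:*

$$\epsilon(\mu)\ge cS^{-7/2}e^{-(1+a^{-2})h},\qquad\quad \Pr[\xi>v\sqrt{2h}\,]\ge cS^{-1}e^{-(1+a^{-2})h}.$$

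### B. Equal-energy signals

**Theorem III.8.** *Let $B\ge2$, $S\ge1$ and $\ln m\le3S$.*

*(a) Let $\mu=\overline{\mathcal D}_{L,\sigma}$ with $\sigma$ as in (5). Every primitive plaintext, of any length and sparsity, satisfies*

$$\delta\big(\mathbf\Phi\mathbf x,\;\mathcal D_{\sigma\|\mathbf x\|}^m\big)\le CS^2\theta_0.$$

*Hence $\theta_{m,K}(\mu)\le CS^2\theta_0$ for every $K$. The bound also holds after any common re-quantization of the measurements.*

*(b) Let $K\ge6$. Every admissible law $\mu$ on $\{-L,\dots,L\}$ satisfies*

$$\theta_{m,K}(\mu)\ge c\min\{1,\;S^{-4}e^{-21S/B}\theta_0\}.$$

*For $m=1$, the factor $e^{-21S/B}$ can be replaced by $e^{-10S/B^2}$.*

This proves (3). Indeed, $\overline{\mathcal D}_{L,\sigma}$ is admissible for $S\ge S_0$, and the upper bound is trivial for smaller $S$. For a single measurement, the case treated in [1, Theorem III.6], we obtain

$$cS^{-4}e^{-(1+10/B^2)S}\le\theta^*\le CS^2e^{-S}.$$

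Inverting the theorem gives the precision required for a prescribed advantage.

**Corollary III.8.1.** *Let $L$ be the least integer for which $\theta^*\le\theta$. Then (4) holds as $B\to\infty$ and $\theta\to0$, uniformly in $m\ge1$ and $K\ge6$.*

*Proof.* Put $S_*=\sqrt{\ln(m/\theta)\ln(\sqrt m/\theta)}$. Then $S_*\to\infty$ and $S_*\ge(\ln m)/\sqrt2$, and $\theta_0=\theta$ at $S=S_*$. For $S\ge S_*/2$ we have $\ln m\le3S$, and so $-\partial_S\ln\theta_0\ge4/5$.

Fix $\gamma\in(0,1/4)$. If $S/S_*\in[1+\gamma,1+2\gamma]$, then eventually

$$\theta^*\le CS_*^2e^{-4\gamma S_*/5}\theta\le\theta.$$

If $S/S_*\in[1-2\gamma,1-\gamma]$, then eventually

$$\theta^*\ge c\min\{1,S_*^{-4}e^{(4\gamma/5-21/B)S_*}\theta\}>\theta.$$

Both ranges eventually contain values of $S$ given by integers $L$. The claim follows because $\theta^*$ is nonincreasing in $L$ and $R\sim\sqrt2B$. □

### C. Arbitrary signals

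In [1], unequal gcds are handled by rounding $y/H$ to the nearest integer, where $H$ is the larger gcd. That rule does not work for every pair.

For example, $(4,4,2,0)$ and $(3,3,3,3)$ both have energy $36$, and $H=3$. As the Gaussian widens, the matrix entries become uniform modulo $6$. The first measurement then becomes uniform on $\{0,2,4\}$ modulo $6$, so its rounded value is even with probability tending to $1/3$. For the second measurement this probability tends to $1/2$. Thus (1) needs a restriction on the gcds.

We instead append an entry $1$ to the plaintext, which makes it primitive. The ciphertext becomes $\mathbf\Phi\mathbf x+\boldsymbol\phi_0$, where $\boldsymbol\phi_0$ is one more column of the key. The receiver subtracts it exactly.

**Theorem III.9.** *In the setting of Theorem III.8(a), any two primitive plaintexts satisfy*

$$\delta(\mathbf\Phi\mathbf x_1,\mathbf\Phi\mathbf x_2)\le\frac{\sqrt m}2\left|\ln\frac{\|\mathbf x_1\|^2}{\|\mathbf x_2\|^2}\right|+CS^2\theta_0.$$

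*With the extra column, the bound holds for all integer plaintexts bounded by $B$, with $1+\|\mathbf x_j\|^2$ in place of $\|\mathbf x_j\|^2$.*

### D. Arbitrary alphabets

The $N_b$ bits could instead index a nonuniform table, as in a floating-point format.

**Theorem III.10.** *Let $B\ge2$, $K\ge6$ and $m\ge1$. Every admissible law on at most $q$ real numbers satisfies*

$$\theta_{m,K}(\mu)\ge cB^{-16}e^{-144q/B}.$$

Suppose the target $\theta$ is small and at most $\min\{B^{-32},1/m\}$. Then every table needs $q\ge cB\ln(1/\theta)$ levels. By Theorem III.8(a), the uniform alphabet needs at most $CB\ln(1/\theta)$. In this range, a nonuniform format saves at most a bounded number of bits per entry.

## IV. Numerical examples

The table evaluates the leading term of (4), together with the truncation factor $L/\sigma=\sqrt{2\ln(m/\theta)}$. It omits the prefactors in (3), so the values illustrate the scaling and are not certified parameters.

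| $B$ | $m$ | $\theta$ | $L/\sigma$ | $\log_2(2L+1)$ |
|---|---|---|---|---|
| 127 | $2^{10}$ | $2^{-40}$ | 8.3 | 11.9 |
| 127 | $2^{10}$ | $2^{-128}$ | 13.8 | 13.4 |
| 127 | $2^{64}$ | $2^{-128}$ | 16.3 | 13.8 |
| 2047 | $2^{10}$ | $2^{-128}$ | 13.8 | 17.4 |

Each extra bit of plaintext precision costs one bit of matrix precision. Squaring the target advantage costs at most one bit.

## V. Discussion

The converse rests on two attacks. Against a narrow law, the plaintext $(B,B-1)$ leaves a periodic ripple in the measurement distribution, which gives an advantage of about $\sqrt m\,e^{-A}$. Against a wide law, $(a,a,a,a,1)$ occasionally produces a value that $(2a,1)$ cannot produce, which gives an advantage of about $me^{-T}$.

Changing the width trades $A$ against $T$ while $AT=S^2$ stays fixed. Balancing the two attacks yields $\theta_0$ and its factor $m^{3/4}$. Our bounds resolve this dependence on $m$ when $\ln m$ is large compared with $\ln S+S/B$.

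The results have the following limits.

- The absolute constants have not been computed. For fixed $B$, the two exponents differ by $O(S/B)$, or by $O(S/B^2)$ when $m=1$.
- The upper bound is for the truncated discrete Gaussian, the second distribution considered in [1]. We do not claim it for the quantized Gaussian.
- The converses concern i.i.d. entries and the unprocessed ciphertext $\mathbf\Phi\mathbf x$. Dependent entries, padding, noise or lossy re-quantization may give more secrecy.

## VI. Conclusions

For i.i.d. integer sensing matrices, the best worst-case secrecy between plaintexts of equal energy and gcd is governed by $L/B$ and $m$. The bounds do not depend on the sparsity once $K\ge6$. For large $B$ and small advantage, a suitably scaled truncated discrete Gaussian needs asymptotically the fewest levels among all admissible laws on a uniform alphabet.

## Appendix

### 1) Proof of Lemma III.1

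*Proof of (7).* Let $\mathbf k$ be an integer vector nearest to $t\mathbf x$. The left side of (7) is $\|\mathbf k-t\mathbf x\|^2$. If $\mathbf k\in\mathbb Z\mathbf x$, this is at least $\|\mathbf x\|^2t^2$.

Otherwise $\mathbf k$ is not parallel to $\mathbf x$, by primitivity. Some minor $k_ix_j-k_jx_i$ is then a nonzero multiple of $g=\gcd(x_i,x_j)$. By Cauchy–Schwarz,

$$g\le|(k_i-tx_i)x_j-(k_j-tx_j)x_i|\le\|\mathbf k-t\mathbf x\|\sqrt{x_i^2+x_j^2}.$$

The coprime integers $x_i/g$ and $x_j/g$ cannot both have modulus $B$. The square root is therefore at most $gR$, which proves (7).

*Proof of (8).* Delete the zero entries and assume $x_1=d=\|\mathbf x\|_\infty$, so that $d\le R$. Split $\mathbb R/\mathbb Z$ into the arcs $I_j=j/d+[-\frac1{2d},\frac1{2d}]$ for $0\le j<d$.

For a nonempty index set $J$, let $\mathbf x_J$ be the restriction of $\mathbf x$ to $J$, and put $p_i=\|\mathbf x_J\|^2/x_i^2\ge1$ for $i\in J$. The interval $x_iI_j$ has length at most $1$. Hence

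$$\int_{I_j}(1+R^2\langle x_it\rangle^2)^{-p_i}dt\le\frac1{|x_i|}\int_{\mathbb R}\frac{du}{1+p_iR^2u^2}=\frac\pi{R\|\mathbf x_J\|}.$$

Since $\sum_{i\in J}1/p_i=1$, Hölder's inequality gives

$$\int_{I_j}\prod_{i\in J}(1+R^2\langle x_it\rangle^2)^{-1}dt\le\frac\pi{R\|\mathbf x_J\|}.\tag{11}$$

Taking all indices in $J$ handles the arc $I_0$.

For $j\ne0$, let $\mathbf w^{(j)}$ be the vector of residues of $j\mathbf x$ modulo $d$, taken in $(-d/2,d/2]$. By primitivity these vectors are nonzero and distinct. Choose $l$ with $|w^{(j)}_l|=\|\mathbf w^{(j)}\|_\infty=:U_j$. Then $l\ne1$. Write $t=j/d+s$ and split $I_j$ into two parts.

- Where $|x_ls|\le U_j/2d$, we have $\langle x_lt\rangle\ge U_j/2d$. The $l$-th factor of $W$ is at most $4/U_j^2$. The remaining indices $J$ satisfy $\|\mathbf x_J\|\ge\|\mathbf x\|/\sqrt2$.
- Elsewhere, $\langle x_1t\rangle=d|s|>U_j/(2|x_l|)$. The first factor of $W$ is at most $4|x_l|/(dU_j^2)$. The remaining indices satisfy $\|\mathbf x_J\|\ge|x_l|$, so $\|\mathbf x\|\le\sqrt2\,(d/|x_l|)\|\mathbf x_J\|$.

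Applying (11) to each part gives $\int_{I_j}W\le C/(U_j^2R\|\mathbf x\|)$. It remains to bound $\sum_{j\ne0}U_j^{-2}$.

The indices with $2U_j^2\ge d$ contribute at most $2$. For two of the other indices, every $2\times2$ minor of $(\mathbf w^{(j)},\mathbf w^{(j')})$ is divisible by $d$ and has modulus at most $2U_jU_{j'}<d$. It therefore vanishes. These vectors are thus distinct nonzero integer multiples of one integer vector, and they contribute at most $\pi^2/3$. □

### 2) Proof of Lemma III.2

Put $\kappa=2\pi^2\sigma^2=AR^2\ge5A$ and $\Theta=\sum_{j\in\mathbb Z}e^{-\kappa j^2}$. Poisson summation gives $\rho_\sigma=\sigma\sqrt{2\pi}\,\Theta$ and

$$\psi(t,b):=\frac1{\rho_\sigma}\sum_ze^{-(z-b)^2/2\sigma^2}e^{2\pi\mathrm it(z-b)}=\frac1\Theta\sum_je^{-\kappa(j-t)^2}e^{-2\pi\mathrm ijb}.$$

Hence $|\psi(t,b)|\le f_0(t)\le1$, where $f_0(t)=\psi(t,0)$ is the Fourier transform of $\mathcal D_\sigma$. In particular, for any width $\sigma$ and $\xi\sim\mathcal D_\sigma$,

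$$\mathbb Ee^{\lambda\xi}=e^{\lambda^2\sigma^2/2}\psi(0,\lambda\sigma^2)\le e^{\lambda^2\sigma^2/2}.\tag{12}$$

*One entry.* Let $|t|\le1/2$, $u=R|t|$ and $\zeta=2\kappa t-2\pi\mathrm ib$. Pair the terms $\pm j$ and use $|\cosh z-1|\le\frac12|z|^2e^{|\mathrm{Re}\,z|}$. This gives

$$|\psi(t,b)-e^{-\kappa t^2}|\le|\zeta|^2\sum_{j\ge1}j^2e^{-\kappa(j-|t|)^2}\le C(\kappa^2t^2+b^2)e^{-\kappa/4}.$$

Now $\kappa/4\ge A+\kappa/20$, $t^2\le\kappa\min\{u^2,u^{-2}\}$ and $\sigma^2\le\kappa$. For $S\ge S_0$ we therefore have

$$|\psi(t,b)-e^{-Au^2}|\le e^{-A}\big(\min\{u^2,u^{-2}\}+b^2/\sigma^2\big).\tag{13}$$

We also need an elementary inequality. For $\alpha,\eta>0$ with $\alpha+\eta\le1/3$, and $p\in\{1,2\}$,

$$\alpha^{u^2}+\eta\min\{u^2,u^{-p}\}\le(3\alpha+3\eta)^{\min\{u^2,1\}}(1+u^2)^{-p/2}.\tag{14}$$

For $u\le1$, the derivative of $z\mapsto z^{u^2}$ is at least $u^2$ on $(0,1]$. So the left side is at most $(\alpha+\eta)^{u^2}$, and we use $1+u^2\le3^{u^2}$. For $u\ge1$, the left side is at most $(\alpha+\eta)u^{-p}$, and we use $1+u^2\le2u^2$.

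By (13), (14) and periodicity,

$$f_0(t)\le(6e^{-A})^{\min\{u^2,1\}}(1+u^2)^{-1},\qquad u=R\langle t\rangle.\tag{15}$$

*The sum.* Fix $y\in\mathbb Z$, and put $\sigma_x=\sigma\|\mathbf x\|$ and $\mathbf b=y\mathbf x/\|\mathbf x\|^2$. If $\mathbf z\cdot\mathbf x=y$, then $\|\mathbf z\|^2=\|\mathbf z-\mathbf b\|^2+y^2/\|\mathbf x\|^2$. Writing the constraint as a Fourier integral gives

$$P_0(y)=e^{-y^2/2\sigma_x^2}\int_{-1/2}^{1/2}\prod_i\psi(x_it,b_i)\,dt.$$

Let $t_0=1/(R\|\mathbf x\|)$. For $|t|\le t_0$, telescoping and (13) show that the product differs from $e^{-At^2/t_0^2}$ by at most $e^{-A}(1+y^2/\sigma_x^2)$.

For $t_0<|t|\le1/2$, (7) and (15) bound its modulus by $6e^{-A}W(t)$. By (8), this range contributes at most $Ce^{-A}t_0$.

Finally, $\int_{\mathbb R}e^{-At^2/t_0^2}dt=t_0\sqrt{\pi/A}=1/(\sigma_x\sqrt{2\pi})$, and the part with $|t|>t_0$ is at most $Ce^{-A}t_0$. Since $\rho_{\sigma_x}=\sigma_x\sqrt{2\pi}\,(1+O(e^{-A}))$, we obtain

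$$\left|\frac{P_0(y)}{Q(y)}-1\right|\le C\sqrt A\,e^{-A}(1+y^2/\sigma_x^2).$$

Square and average under $Q$. The fourth moment of $Q$ is at most $C\sigma_x^4$ by (12), and the lemma follows. □

### 3) Proof of Lemma III.3

Let $\nu$ be the restriction of $\mathcal D_\sigma$ to $|z|>L$, and let $\nu_0\le2e^{-T}$ be its mass. The Fourier transform $f$ of $\overline{\mathcal D}_{L,\sigma}$ satisfies

$$f-f_0=\frac{\nu_0f_0-\hat\nu}{1-\nu_0}.$$

Put $u=R\langle t\rangle$. Comparison with an integral gives $\sum_zz^2\nu(z)\le CL\sigma e^{-T}$. By (12), $\mathcal D_\sigma$ has variance at most $\sigma^2$. Hence

$$|\nu_0f_0-\hat\nu|\le\nu_0(1-f_0)+(\nu_0-\hat\nu)\le C\langle t\rangle^2L\sigma e^{-T}\le CS^{3/2}e^{-T}u^2.$$

Summation by parts gives $|\hat\nu(t)|\le Ce^{-T}/(\sigma\langle t\rangle)\le Ce^{-T}/u$. Also $f_0\le1/u$ by (15). Therefore

$$|f-f_0|\le\eta\min\{u^2,u^{-1}\},\qquad\eta=CS^{3/2}e^{-T}.$$

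For $S\ge S_0$, (13) and (14) with $p=1$ now show that both $|f|$ and $f_0$ are at most

$$V(u)=e^{-\min\{u^2,1\}}(1+u^2)^{-1/2}.$$

Moreover, $|f-f_0|\le C\eta\min\{u^2,1\}V(u)$. Put $G=\sum_i\min\{R^2\langle x_it\rangle^2,1\}$. Telescoping yields

$$\Big|\prod_if(x_it)-\prod_if_0(x_it)\Big|\le C\eta\,Ge^{-G}\,W(t)^{1/2}\le C\eta\,W(t)^{1/2}.$$

By Parseval's identity and (8), $\|P-P_0\|_2^2\le C\eta^2/(R\|\mathbf x\|)$.

Conditioning on $|\xi|\le L$ decreases $\mathbb E\cosh\lambda\xi$, so the bound in (12) also holds for the truncated law. Thus $P$ and $P_0$ each give mass at most $2e^{-T}$ to $|y|>L\|\mathbf x\|$. At most $3L\|\mathbf x\|$ integers remain, and Cauchy–Schwarz gives

$$\|P-P_0\|_1\le C\eta\sqrt{L/R}+4e^{-T}\le CS^2e^{-T}.\qquad\square$$

### 4) Proof of Lemma III.4

For the second claim, test whether some sample falls in $E$. The advantage is $1-(1-P_2(E))^m\ge1-e^{-mP_2(E)}$.

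For the first, choose an event whose probabilities $p_1,p_2$ differ by $\epsilon=\delta(P_1,P_2)$. Suppose $m\epsilon^2\le1$ and put $\omega=m^{-1/2}$. At $\omega$, the number of samples in the event has characteristic function $z(p_j)^m$, where $z(p)=1+p(e^{\mathrm i\omega}-1)$.

We have $1-\omega^2/4\le|z|^2\le1$, so $|z|^m\ge\sqrt3/2$. Also

$$\frac{d}{dp}\arg z=\frac{\sin\omega}{|z|^2}\in[0.8\,\omega,\;1.4\,\omega].$$

The arguments of $z(p_1)^m$ and $z(p_2)^m$ therefore differ by between $0.8\sqrt m\,\epsilon$ and $1.4\sqrt m\,\epsilon$. Hence

$$2\delta(P_1^m,P_2^m)\ge|z(p_1)^m-z(p_2)^m|\ge c\sqrt m\,\epsilon.$$

If $m\epsilon^2>1$, apply this to the first $\lfloor\epsilon^{-2}\rfloor$ samples. □

### 5) Proof of Lemma III.5

The plaintexts $(2a,1)$ and $(a,a,a,a,1)$ are primitive and have equal energy. Their measurements, divided by $a$, have characteristic functions $\varphi(2s)\varphi(s/a)$ and $\varphi(s)^4\varphi(s/a)$. This gives (9).

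These two variables lie in $[-5M,5M]$ and have the same first two moments. Put $\Delta(s)=\varphi(2s)-\varphi(s)^4$. Subtracting the quadratic Taylor polynomial of the exponential gives

$$|\varphi(s/a)\Delta(s)|\le2\epsilon\,(5M|s|)^3/6.\tag{16}$$

Let $g(s)=e^{-v^2s^2/2}$ and $r=\varphi-g$. Since $g(2s)=g(s)^4$, we have $|r(2s)|\le|\Delta(s)|+4|r(s)|$. Since $r(s)=o(s^2)$ at zero, iteration gives

$$|r(s)|\le\sum_{j\ge1}4^{j-1}|\Delta(s/2^j)|.\tag{17}$$

For $s\ge0$, put $r^*(s)=\max_{[0,s]}|r|$ and $\gamma(s)=g(s/2a)$. On $[0,s/2a]$ we have $\varphi\ge\gamma(s)-r^*(s)$. Then (16) and (17) give

$$r^*(\gamma-r^*)\le F,\qquad F(s)=C\epsilon(Ms)^3.$$

This inequality is trivial where $\gamma\le r^*$.

The set where $4F<\gamma^2$ is an interval starting at $0$. On it, $r^*$ cannot equal $\gamma/2$. By continuity $r^*<\gamma/2$ there, so $r^*\le2F/\gamma$. Outside this interval, $|r|\le2\le8F/\gamma^2$. Both cases give (10). □

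### 6) Proof of Lemma III.6

Write $\epsilon=\epsilon(\mu)$.

*Case $v\le a/\pi$.* For $|s|\le\pi$ we have $\varphi(s/a)\ge1-v^2s^2/2a^2\ge1/2$. By (9) and periodicity, $|\varphi(2s)-\varphi(s)^4|\le4\epsilon$ for all $s$.

Suppose $\epsilon\le1/10$. Then $|\varphi(2s)|\ge3/4$ implies $|\varphi(s)|\ge3/4$. Since $\varphi=1$ on $2\pi\mathbb Z$, we get $|\varphi|\ge3/4$ at all dyadic multiples of $2\pi$. By continuity $\varphi\ge3/4$ everywhere. Integrating over a period gives $\mu(\{0\})\ge3/4$, which contradicts admissibility. So $\epsilon>1/10$ in this case.

*Case $v>a/\pi$.* By Lagrange's theorem, write $(B-1)^2-1=z_1^2+\dots+z_4^2$. The plaintexts $(B,B-1)$ and $(B,1,z_1,\dots,z_4)$ are primitive and have equal energy.

Put $s_0=2\pi/(2B-1)$, so that $2Bs_0=2\pi+s_0$ and $2(B-1)s_0=2\pi-s_0$. At frequency $2s_0$, the first measurement has characteristic function $\varphi(s_0)^2$. That of the second contains the factor $\varphi(2s_0)$. Hence

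$$\varphi(s_0)^2\le|\varphi(2s_0)|+2\epsilon.$$

Let $p=e^{-v^2s_0^2}$ and note that $Ls_0\le2S$. Applying (10) at $s_0$ and $2s_0$ gives

$$p\le p^2+C\epsilon S^3p^{-1/a^2}.$$

Since $vs_0\ge1/3$, we have $1-p\ge c$. Thus $\epsilon\ge cS^{-3}p^{1+a^{-2}}$.

Finally, $2R^2=(2B-1)^2+1$ gives $v^2s_0^2\le\sigma^2s_0^2=A(1+(2B-1)^{-2})$. The lemma follows from $(1+a^{-2})(1+(2B-1)^{-2})\le1+10/B^2$. □

### 7) Proof of Lemma III.7

Let $X=\xi/v$ and let $Z$ be standard normal. Write $\epsilon=\epsilon(\mu)$, and put

$$\alpha=\sqrt{2h},\qquad w^2=\max\{a^{-2},S^{-1}\}\le1,\qquad b=(1+w^2)(\alpha+1/\alpha).$$

We use the test function $F(z)=(z-\alpha)e^{-(z-b)^2/2w^2}$. Both $b-\alpha$ and $w$ are at most $Cw^2\sqrt S$, so

$$F(z)\le Cw^2\sqrt S\;\mathbf 1\{z>\alpha\}.$$

Completing the square gives

$$\mathbb EF(Z)=\frac w{\alpha\sqrt{1+w^2}}\,e^{-(1+w^2)(\alpha+1/\alpha)^2/2}\ge\frac{cw}{\sqrt S}\,e^{-(1+a^{-2})h}.$$

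The Fourier transform of $F$ has modulus at most $Cw^3(\sqrt S+|s|)e^{-w^2s^2/2}$. Since $L/v\le2\sqrt S$, (10) shows that the characteristic functions of $X$ and $Z$ differ by at most $C\epsilon S^{3/2}|s|^3e^{w^2s^2/4}$. By Fourier inversion,

$$|\mathbb EF(X)-\mathbb EF(Z)|\le C\epsilon S^2/w.$$

Combining the three displays and using $w^{-2}\le S$, we get

$$\Pr[X>\alpha]\ge\frac1{wS}\Big(c\,e^{-(1+a^{-2})h}-C\epsilon S^{7/2}\Big).$$

If the second term in the bracket is at least half of the first, the first alternative holds. Otherwise the second holds, because $w\le1$. □

### 8) Proof of Theorem III.8

*(a)* For $S<S_0$ the claim is trivial, since $\theta_0\ge e^{-2S_0}$. Otherwise, apply Lemma III.3 to each row. Then use Lemma III.2, the bound of the Kullback–Leibler divergence by the $\chi^2$ divergence, and Pinsker's inequality. By (6),

$$\delta(P^m,Q^m)\le m\,\delta(P,P_0)+\delta(P_0^m,Q^m)\le CmS^2e^{-T}+C\sqrt{mS}\,e^{-A}\le CS^2\theta_0.$$

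For two plaintexts of equal energy and gcd, divide both by the gcd and use the triangle inequality. A common re-quantization cannot increase the distance.

*(b)* We first reduce to symmetric laws. Let $\theta=\theta_{m,K}(\mu)$, let $\check\mu$ be the reflection of $\mu$, and put $\bar\mu=(\mu+\check\mu)/2$. The plaintexts $(1)$ and $(-1)$ give $\delta(\mu^m,\check\mu^m)\le\theta$.

The law $\bar\mu^m$ is a mixture of products of copies of $\mu$ and $\check\mu$. Each such product is within $\theta$ of $\mu^m$, so $\delta(\mu^m,\bar\mu^m)\le\theta$. A $6$-sparse plaintext uses at most six columns, and therefore

$$\theta_{m,6}(\bar\mu)\le13\,\theta.\tag{18}$$

As $\bar\mu$ is admissible, we may assume that $\mu$ is symmetric and $K=6$. Let $v$ be its standard deviation.

If $v\le\sigma$, Lemmas III.4 and III.6 give

$$\theta\ge c\min\{1,S^{-3}e^{-10S/B^2}\sqrt m\,e^{-A}\}.$$

By (6), this implies both forms of the claim.

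If $v>\sigma$, apply Lemma III.7 with $h=\frac T4(1+\frac1{2a})^2\in[S/4,2S]$. By convexity, $(1+z^2)(1+z/2)^2\le1+\frac72z$ on $[0,1]$. With $z=1/a\le3/B$, this gives

$$4(1+a^{-2})h\le T+21S/B.\tag{19}$$

Under the first alternative, (19) and $T/4\le A$ give $\epsilon(\mu)\ge cS^{-4}e^{-A-21S/B}$. The claim follows from Lemma III.4 and $\theta_0=\sqrt m\,e^{-A}$.

Under the second alternative, let $E$ be the event that a measurement exceeds $(2a+1)L$. It is impossible for the plaintext $(2a,1)$. For $(a,a,a,a,1)$, it occurs whenever the fifth matrix entry is nonnegative and the first four exceed

$$\sigma\sqrt{2h}=\frac L2\Big(1+\frac1{2a}\Big).$$

By (19) and $v>\sigma$, this has probability at least $cS^{-4}e^{-T-21S/B}$. The claim follows from the second part of Lemma III.4 and $\theta_0=me^{-T}$.

It remains to prove the refinement for $m=1$ when $v>\sigma$. Here $T=S$, and we take $h=S$. Then $v\sqrt{2h}>L$, so the second alternative is impossible. The first gives $\theta\ge cS^{-7/2}e^{-(1+9/B^2)S}$. □

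### 9) Proof of Theorem III.9

We may assume $S\ge S_0$, so that $\sigma$ is large. Consider the family $Q_\lambda=\mathcal D_{e^\lambda}$ with $e^\lambda\ge\sigma$. Its score $\partial_\lambda\ln Q_\lambda(z)$ is $z^2e^{-2\lambda}$ minus the mean of that quantity.

The variance of the score is at most $\mathbb E[z^4]e^{-4\lambda}$. This tends to $3$ as $\lambda\to\infty$, so it is at most $4$ in our range. By independence and Cauchy–Schwarz, $\|\partial_\lambda Q_\lambda^m\|_1\le2\sqrt m$. Integrating in $\lambda$ gives

$$\delta\big(\mathcal D^m_{\sigma\|\mathbf x_1\|},\mathcal D^m_{\sigma\|\mathbf x_2\|}\big)\le\sqrt m\,\left|\ln\frac{\|\mathbf x_1\|}{\|\mathbf x_2\|}\right|.$$

Theorem III.8(a) and the triangle inequality give the first claim. The second is the first applied to $(\mathbf x_1,1)$ and $(\mathbf x_2,1)$. □

### 10) Proof of Theorem III.10

It suffices to treat $m=1$ and $K=6$. The reduction (18) does not use integrality. We may therefore assume that $\mu$ is symmetric with at most $N=2q$ atoms. Let $\epsilon>0$ be any upper bound on $\epsilon(\mu)$. We may assume that $\epsilon$ is below a small absolute constant.

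*Removing distant atoms.* The long-run average of $\varphi$ is $\mu(\{0\})\le1/2$. We can thus rescale $\mu$ so that $\varphi(1)=3/4$ and $\varphi\ge3/4$ on $[0,1]$. By (9), $|\varphi(2s)-\varphi(s)^4|\le3\epsilon$ on $[0,1]$. Taking logarithms,

$$-4\ln\varphi(s)\le-\ln\varphi(2s)+C\epsilon\qquad(0\le s\le1/2).$$

Iterating gives $1-\varphi(s)\le C(s^2+\epsilon)$ on $[0,1]$. For $0\le s\le\epsilon^{1/4}$ it follows that

$$2\,\mathbb E(1-\cos s\xi)^2=3-4\varphi(s)+\varphi(2s)\le6(1-\varphi(s))^2+3\epsilon\le C\epsilon.$$

Put $M=2\epsilon^{-1/4}$. If $|\xi|>M$, the average of $(1-\cos s\xi)^2$ over these $s$ is at least $1/4$, by Jensen's inequality. Hence $\Pr[|\xi|>M]\le C\epsilon$.

Condition $\mu$ on $[-M,M]$. The new law has $\epsilon(\mu)\le C\epsilon$. It also has $\varphi(1)\le4/5$, so its variance satisfies $v^2\ge2/5$. By (10), $X=\xi/v$ obeys

$$|\mathbb Ee^{\mathrm isX}-e^{-s^2/2}|\le C\epsilon^{1/4}|s|^3e^{s^2/4a^2}.\tag{20}$$

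*Counting atoms.* Put $\tau=\sqrt{a/N}$. Choose $F(z)=\sum_{j=0}^N\beta_je^{\mathrm ij\tau z}$ with $\sum_j|\beta_j|^2=1$ that vanishes at every atom of $X$. Let $Z$ be standard normal. Integrating over the period $|z|\le\pi/\tau$ gives

$$\mathbb E|F(Z)|^2\ge\sqrt{2\pi}\,\tau^{-1}e^{-\pi^2N/2a}.$$

On the other hand, $\mathbb E|F(X)|^2=0$. Expanding $|F|^2$ and using (20) gives

$$\mathbb E|F(Z)|^2\le C(N+1)\,\epsilon^{1/4}(N\tau)^3e^{N/4a}.$$

Therefore

$$\epsilon^{1/4}\ge c\,(aN)^{-2}e^{-(\pi^2/2+1/4)N/a}\ge c\,a^{-4}e^{-6N/a}.$$

Substituting $N=2q$ and $B/3\le a\le B$ completes the proof. □
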